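# The learning phases in a hidden layer: Fitting a Few Can Erase the Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

It is disputed whether training makes the hidden layers of a classifier discard information about the input. Schneider (2022) argued that fitting a few atypical samples raises the reconstruction loss at the output, and observed a weaker effect in hidden layers. We determine how large the hidden-layer effect can be in a two-layer *linear* network with one output, trained by gradient flow from Gaussian hidden weights. For every width $m$, we construct separable data with $m-1$ informative attributes. After the majority has been fitted, a linear decoder recovers these attributes almost perfectly. After the few have been fitted, no decoder is noticeably better than the class mean. We also prove that by time $T$ such a layer can replace only $O(\log T)$ of the input directions it retains, and that this bound is tight.

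## 1 Introduction

Hidden layers of classifiers are routinely reused for other tasks, so it matters what they keep of their input. According to the information bottleneck theory, a network first fits and then compresses (Tishby and Zaslavsky, 2015; Shwartz-Ziv and Tishby, 2017). Saxe et al. (2018) traced the reported compression to saturating activations and found no such phase in linear networks.

Schneider (2022) replaced mutual information by the loss of a decoder that is retrained at every stage. In his account, the network first fits the majority. A few remaining samples then shift weight to weak, noisy attributes, and reconstruction worsens. His analysis covers the scalar output of one layer with two attributes. In his experiments the effect fades towards the input, and he suggests that the information lost may be minimal.

For a linear hidden layer $W$ feeding one output, there are good reasons to agree. Every gradient has rank one. The matrix $WW^\top$ always equals its initial value plus a positive semidefinite term of rank one, so no hidden direction ever shrinks. For square loss and whitened inputs, only a two-dimensional subspace is trained (Yaras et al., 2023).

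In this work, we show that the effect can nevertheless be as large as possible. An arbitrarily small fraction of the data can make the layer lose essentially all within-class variation of the majority, permanently and for every decoder (Theorem 2.9). This needs no nonlinearity, weight decay or gradient noise, and the data do not depend on the initial weights. We then give a tight limit on how fast the layer can change (Theorems 2.10 and 2.11).

In our construction, each of the few samples carries noise in a rarely used attribute. Collectively, this noise acts like weight decay on the output layer alone, and it moves weight from the rarely used attributes to a set of weak ones. The few are fitted in an order that cycles through the weak attributes. As a result, the transfer reaches every hidden direction, until the weak attributes drown the informative ones.

We first give the theoretical analysis, then related work and conclusions.

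## 2 Theoretical analysis

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Superscripts denote time.

### 2.1 Model and Definitions

**Data:** The label $Y$ is uniform on $\{\pm1\}$. The input is $X=YZ\in\mathbb R^d$, where $Z$ is bounded and independent of $Y$. The within-class variance is $V=\mathbb E\|Z-\mathbb EZ\|^2$. Both of our constructions have the following form.

**Definition 2.1 (Staged Data).** The attributes consist of a *core*, which contains attribute $0$, and a set $J$ of $D$ *private* attributes. Fix $\theta,\eta\in(0,1)$, core vectors $v_1,\dots,v_N$ with $\|v_b-e_0\|\le\theta$, and $\delta_b\ge0$ with $\delta_b^2\le\theta\eta^b$.

- Each group $b=1,\dots,N$ has probability $\pi$. In it, $Z=\eta^bv_b\pm\delta_be_i$, where the sign and $i\in J$ are uniform and independent.
- The majority, or group $0$, has probability $1-N\pi$. In it, $Z$ is a core vector with $\|Z-e_0\|\le\theta$.

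We use either $\pi=\eta$, or $\pi=1/N$ with no majority. We put $\Lambda=\log(1/\eta)$.

Attribute $0$ separates such data with a positive margin.

**Definition 2.2 (Erasing Data).** The core consists of $A=\{0,\dots,f\}$ and a set $S$ of $m-1$ informative attributes. In the majority,
$$Z=e_0+\nu_S\xi_S+\nu_A\xi_A,\qquad 0<\nu_A\le\nu_S\le\theta/\sqrt{m+f},$$
where the coordinates of $\xi$ are independent and uniform on $[-1,1]$. We set $\pi=\eta$ and $N=(f+1)\lceil\Lambda^2\rceil+2$. The $v_b$ run cyclically through $e_0,\ e_0+\theta e_1,\dots,\ e_0+\theta e_f$. Finally, $\delta_b^2=\theta\eta^b$ for $b<N$, and $\delta_N=0$.

The few have total probability $N\eta$, which tends to $0$ with $\eta$.

**Network:** The hidden layer is $WX$ with $W\in\mathbb R^{m\times d}$. The output is $a\cdot WX=w\cdot X$, where $w=W^\top a$. Initially $a=0$, and $W$ has independent $N(0,s^2)$ entries. We write $W_i$ for a column, $W_S$ and $W_A$ for blocks of columns, and $H$ for the block of all core columns.

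**Loss and optimization:** Let $L(w)=\mathbb E\log(1+e^{-w\cdot Z})$ and $q(x)=1/(1+e^x)$. With $g=-\nabla L(w)=\mathbb E[q(w\cdot Z)Z]$, gradient flow is
$$\dot W=ag^\top,\qquad \dot a=Wg.$$
Differentiating gives the standard identities
$$WW^\top=W^{(0)}W^{(0)\top}+aa^\top,\qquad -\dot L=\|a\|^2\|g\|^2+\|\dot a\|^2.\tag{1}$$

**Reconstruction:** The decoder is refitted at every time.

**Definition 2.3 (Reconstruction Loss and Replaced Directions).** $R_{\rm lin}$ and $R_{\rm any}$ are the infima of $\mathbb E\|X-DE(WX)\|^2$ over affine and over measurable decoders $DE$, respectively. They depend on $W$ only through the orthogonal projector $P$ onto its row space. The *number of replaced directions* is
$$K^{(t)}=\tfrac12\|P^{(t)}-P^{(0)}\|_F^2 .$$
This is the sum of the squared sines of the principal angles between the two row spaces.

#### 2.1.1 Prerequisites

For staged data, put
$$G_0=(1-N\pi)\,\mathbb E[q(w\cdot Z)\mid 0],\qquad G_b=\pi\eta^b\,\mathbb E[q(w\cdot Z)\mid b],\qquad G=\sum_{b=0}^NG_b.$$
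The core part of $g$ equals $Gv$. Here $v$ is a convex combination of vectors within $\theta$ of $e_0$, in which $v_b$ has weight $G_b/G$. We use the clock $d\tau=G\,dt$ and denote $d/d\tau$ by a prime. Then
$$H'=av^\top,\qquad a'=Hv+r.\tag{2}$$
With $\mu_b=\eta^b\,a\cdot Hv_b$, the contribution $r$ of the private attributes is given by
$$Gr=\sum_{b=1}^N\frac{\pi\delta_b}{2D}\sum_{i\in J}\big[q(\mu_b+\delta_b\,a\cdot W_i)-q(\mu_b-\delta_b\,a\cdot W_i)\big]W_i.\tag{3}$$

The *averaged system* replaces the average over the private columns, both in $G_b$ and in (3), by an expectation over $N(0,I_m)$. If all $\delta_b$ vanish, it is the true system. In the averaged system, the margin of group $b$ is $x_b\sim N(\mu_b,\delta_b^2\|a\|^2)$. Gaussian integration by parts gives
$$r=-\kappa a,\qquad \kappa=\frac1G\sum_{b=1}^N\pi\delta_b^2\,\mathbb E\big[q(x_b)(1-q(x_b))\big]\in[0,\theta].\tag{4}$$

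**Assumption 2.4 (Core Initialization).** For some $B\ge1$, we have $\|H^{(0)}\|\le B$, $\|W_0^{(0)}\|\ge1/B$ and $\theta=1/(120(1+2B^2)^2)$.

This assumption is in force in the next three lemmas. Define
$$U=\tfrac12(W_0+a),\qquad E=H-Ue_0^\top,\qquad \rho=\|U\|^2,\qquad \zeta=\|E\|/\|U\|.$$
Initially, $\zeta\le2B^2$ and $1/(4B^2)\le\rho\le B^2/4$.

**Lemma 2.5.** Suppose that $\zeta(\tau_*)\le2B^2$, and that $\|r\|\le\theta\|a\|$ on an interval starting at $\tau_*$. On this interval,
$$\zeta\le2B^2,\qquad \zeta(\tau)\le\tfrac1{40}+\zeta(\tau_*)e^{-(\tau-\tau_*)},\qquad 1\le\rho'/\rho\le3.$$
Moreover, in any state with $\zeta\le1/10$,
$$\|a\|^2\in[\rho/2,2\rho]\quad\text{and}\quad a\cdot Hz\in[\rho/2,2\rho]\ \text{ for all }\|z-e_0\|\le\theta.\tag{5}$$

*Proof.* We have $a=U-Ee_0$, so $\|a\|,\|H\|\le(1+\zeta)\|U\|$. Write $v=e_0+\Delta$. By (2),
$$U'=U+\tfrac12(\Delta_0a+H\Delta+r),\qquad E'=-Ee_0e_0^\top+a\Delta^\top-(U'-U)e_0^\top .$$
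In each equation, the terms after the first have total norm at most $3\theta(1+\zeta)\|U\|$. The flow $E'=-Ee_0e_0^\top$ does not increase $\|E\|$. The upper right derivative of $\zeta$ therefore satisfies
$$\zeta'\le-\zeta+3\theta(1+\zeta)^2\le-\zeta+\tfrac1{40}$$
as long as $\zeta\le2B^2$. This gives both bounds on $\zeta$. Also, $|\rho'/\rho-2|\le6\theta(1+\zeta)\le1$.

If $\zeta\le1/10$, then $\|a-U\|\le\|U\|/10$ and $\|Hz-U\|\le\|U\|/8$. These imply (5). ∎

By (4), the lemma applies to the averaged system from the start. On a bounded range of $\tau$ the weights are bounded, so $G$ is bounded below. Hence $\tau$ and $\rho$ tend to infinity with $t$, uniformly under Assumption 2.4.

Let $\tau_b$ be the time at which $\rho=\eta^{-b}$. Then $\Lambda/3\le\tau_{b+1}-\tau_b\le\Lambda$. The next lemma shows that the groups are fitted one after another.

**Lemma 2.6.** Let $\eta$ be small enough in terms of $B$. In the averaged system, $\rho\ge\eta^{-1/4}$ and $\zeta\le1/30$ for $\tau\ge\tau_1-\Lambda/4$. Furthermore, with absolute implied constants:

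(a) $G_b\ge(1-O(\eta))G$ on $[\tau_b-\Lambda/4,\tau_b]$, for $1\le b\le N$;

(b) $G_b+G_{b+1}\ge(1-O(\eta))G$ on $[\tau_b,\tau_{b+1}]$, for $1\le b<N$.

*Proof.* Since $\rho'/\rho\le3$, we have $\rho\ge\eta^{3/4-b}$ for $\tau\ge\tau_b-\Lambda/4$. In particular, $\tau_1-\Lambda/4\to\infty$ as $\eta\to0$. Lemma 2.5 then gives $\zeta\le1/30$ and (5).

By (5), the variance of $x_b$ is at most $\mu_b$. Using $q(x)\le e^{-x}$ for the upper bound and $\Pr[x_b\le\mu_b]\ge1/2$ for the lower bound,
$$\tfrac14e^{-\mu_b}\le\mathbb E\,q(x_b)\le e^{-\mu_b/2}.$$
Therefore
$$\tfrac14\pi\eta^be^{-2\eta^b\rho}\le G_b\le\pi\eta^b\quad(b\ge1),\qquad G_b\le\pi\eta^{b-1}e^{-\eta^b\rho/4}\quad(b\ge0).$$
The case $b=0$ uses (5) and $\pi=\eta$.

For $\tau\ge\tau_b-\Lambda/4$, the groups before $b$ contribute at most
$$\pi\eta^b\sum_{j\ge1}\eta^{-j-1}\exp(-\eta^{3/4-j}/4)=O(\pi\eta^{b+2}).$$
In case (a), $G_b\ge\pi\eta^be^{-2}/4$, and later groups contribute $O(\pi\eta^{b+1})$. In case (b), $G_{b+1}\ge\pi\eta^{b+1}e^{-2}/4$, and later groups contribute $O(\pi\eta^{b+2})$. ∎

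For erasing data, each coordinate $Z_i$ with $i\in S\cup J$ is symmetric given the other coordinates. As $q$ is decreasing, $\frac d{dt}\|W_i\|^2=2w_ig_i\le0$. Thus
$$\|W_i\|\text{ is nonincreasing for all } i\in S\cup J.\tag{6}$$
For $i\in S$, this also holds in the averaged system.

We now come to the main lemma. It concerns $Q=HH^\top-aa^\top$, which would be constant without the private attributes.

**Lemma 2.7.** Consider the averaged system for erasing data with $\eta$ small, and suppose that $Q^{(0)}\succeq(1+2\|W_S^{(0)}\|_F^2)I$. Then $Q\succeq\Phi(\eta)I$ for all $\tau\ge\tau_{N-1}$. The function $\Phi$ depends only on $f$ and $B$, and $\Phi(\eta)\to\infty$ as $\eta\to0$.

*Proof.* Implied constants may depend on $f$ and $B$.

We first bound $\kappa$ from below. Let $1\le b<N$ and $\tau\ge\tau_1$, and let $\varphi_b$ be the density of $x_b$. Its variance is at most $\mu_b$, so for $x>0$,
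$$\frac{q(x)\varphi_b(x)}{q(-x)\varphi_b(-x)}\ge e^{-x}e^{2x}\ge1.$$
The function $\frac12-q$ is odd, and it is positive for $x>0$. Hence $\mathbb E[q(\frac12-q)]\ge0$, that is, $\mathbb E[q(1-q)]\ge\frac12\mathbb Eq$. By (4) and Lemma 2.6(b),
$$\kappa\ge\theta/4\quad\text{on }[\tau_1,\tau_{N-1}].$$

Fix any unit vector $n\in\mathbb R^m$. Put $y=H^\top n$, $p=a\cdot n$ and $\phi=n^\top Qn=\|y\|^2-p^2$. Then
$$y'=pv,\qquad p'=y\cdot v-\kappa p,\qquad \phi'=2\kappa p^2.$$
So $\phi$ is nondecreasing. By (6) and the hypothesis, $\|y_S\|^2\le\phi/2\le\|y\|^2/2$ at all times. Hence $\|y\|^2\le2\|y_A\|^2$.

Consider one cycle $[\tau_b,\tau_{b+f+1}]\subseteq[\tau_1,\tau_{N-1}]$. Let $\bar y=y(\tau_b)$, and let $\mathcal I$ be the integral of $p^2$ over the cycle. By Cauchy–Schwarz, $\|y-\bar y\|=O(\sqrt{\Lambda\mathcal I})$ throughout the cycle.

For $b<j\le b+f+1$, the cycle contains the interval $[\tau_j-1,\tau_j]$. On this interval $\|v-v_j\|=O(\eta)$ by Lemma 2.6(a), and
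$$\bar y\cdot v_j=p'+\kappa p+(\bar y-y)\cdot v+\bar y\cdot(v_j-v).$$
Multiply by $6x(1-x)$, where $x=\tau_j-\tau$, and integrate. The weight has integral one and vanishes at both ends, so the term $p'$ can be integrated by parts. This gives
$$|\bar y\cdot v_j|=O\big(\sqrt{\Lambda\mathcal I}+\eta\|\bar y\|\big).$$
These $f+1$ vectors $v_j$ form a fixed basis of $\mathbb R^A$. The same bound therefore holds for $\|\bar y_A\|$, and so for $\|\bar y\|$. For small $\eta$ we absorb the last term and obtain
$$\phi(\tau_b)\le\|\bar y\|^2=O(\Lambda\mathcal I).$$
During the cycle, $\phi$ increases by at least $\theta\mathcal I/2$. It is thus multiplied by $1+\Omega(1/\Lambda)$, uniformly in $n$. There are $\lceil\Lambda^2\rceil$ consecutive cycles and initially $\phi\ge1$, so we may take $\Phi(\eta)=e^{\Omega(\Lambda)}$. ∎

The last lemma holds for arbitrary data.

**Lemma 2.8.** Let $m\le d$, and let all singular values of $W^{(0)}$ lie in $[1/2,2]$. Put $c=W^+a$, where $W^+$ is the pseudoinverse. Then
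$$\dot P=(I-P)gc^\top+cg^\top(I-P)=[gc^\top-cg^\top,\,P].\tag{7}$$
Moreover,
$$\|c\|\le\min\{1,4\|w\|\},\qquad \|c\|\|w\|\le4\|a\|^2,\qquad \|a\|^2\le\|w\|\le\|a\|^2+2.$$

*Proof.* By (1), $W$ keeps full row rank. Differentiating $P=W^\top(WW^\top)^{-1}W$ gives $W^+\dot W(I-P)$ plus its transpose. Together with $Pc=c$, this is (7). Also by (1),
$$\|c\|^2=a^\top(WW^\top)^{-1}a\le\frac{\|a\|^2}{\frac14+\|a\|^2},\qquad \|a\|^2\big(\tfrac14+\|a\|^2\big)\le\|w\|^2\le\|a\|^2\big(4+\|a\|^2\big).$$
The stated inequalities follow. ∎

### 2.2 Learning phases

**Theorem 2.9.** For every $m\ge2$, $\varepsilon\in(0,1/2)$ and $s>0$, there are a bounded, linearly separable distribution and times $t_1<t_2$ with the following properties. The majority has probability at least $1-\varepsilon$, and $m-1$ uncorrelated attributes of equal variance carry at least $(1-\varepsilon)V$. With probability at least $1-\varepsilon$ over the initialization:

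(i) $R_{\rm lin}^{(t)}\le\varepsilon V$ for all $t\le t_1$, and $L^{(t_1)}\le\varepsilon$;

(ii) $R_{\rm any}^{(t)}\ge(1-\varepsilon)V$ for all $t\ge t_2$, and $L^{(t)}\to0$.

The rise is essentially the largest possible. As $L\to0$, the loss of the decoder that outputs the mean of the predicted class tends to $V$.

*Proof.* The scaling $(W,a,Z,t)\mapsto(sW,sa,Z/s^2,s^2t)$ preserves gradient flow, so we may take $s=1$. We use erasing data and choose the parameters in the order $f,B,t_1,\nu_S,\nu_A,\eta,t_2,D$.

Choose $f$ and then $B$ so large that, with probability at least $1-\varepsilon/2$, the initial core satisfies
$$HH^\top\succeq(1+2\|W_S\|_F^2)I,\qquad \|H\|\le B,\qquad \sigma_{\min}([W_0,W_S])\ge1/B.\tag{8}$$
This is possible because $HH^\top/f\to I$ as $f\to\infty$, and the square matrix $[W_0,W_S]$ is almost surely invertible. Take $\theta$ as in Assumption 2.4. All estimates below are uniform over the cores satisfying (8).

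By the law of large numbers, with probability tending to one as $D\to\infty$, the initial private columns satisfy
$$\frac1D\sum_{i\in J}e^{\|W_i\|^2/4}\le2^m.\tag{9}$$
By (6), this then holds at all times. It gives $\|\dot a\|\le2\|H\|+O(1)$. As also $\|\dot H\|\le2\|a\|$, the weights $H$ and $a$ are bounded on any fixed time interval, uniformly in $\nu_S,\nu_A,\eta$ and $D$.

*Step 1: Fitting the majority.* If $Z$ were identically $e_0$, the solution would be
$$a=\sinh(\tau)\,W_0^{(0)},\qquad W_0=\cosh(\tau)\,W_0^{(0)},$$
with all other columns constant. Along this solution, $\sigma_{\min}([W_0,W_S])\ge1/B$ and the loss tends to zero. Choose $t_1$ so that its loss is at most $\varepsilon/2$.

On $[0,t_1]$, the true loss and the true equations for $(H,a)$ differ from these by $O(\nu_S+N\eta)$. By Grönwall's inequality, for small $\nu_S$ and $\eta$ we have $L^{(t_1)}\le\varepsilon$, and $\sigma_{\min}([W_0,W_S])\ge1/(2B)$ on $[0,t_1]$.

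Consider the decoder that outputs $[W_0,W_S]^{-1}WX$ on $\{0\}\cup S$ and zero elsewhere. Let $\tilde X$ be the part of $X$ outside $\{0\}\cup S$. The loss of this decoder is at most
$$\mathbb E\|\tilde X\|^2+4B^2\,\mathbb E\|W\tilde X\|^2=O(\nu_A^2+N\eta).$$
As $\eta\to0$, uniformly in $D$,
$$V\to\tfrac13\big((m-1)\nu_S^2+(f+1)\nu_A^2\big).\tag{10}$$
Fix $\nu_A$ so small that $(f+1)\nu_A^2\le\varepsilon\nu_S^2/2$ and (i) holds for all small $\eta$. The claims about the distribution then also hold for small $\eta$.

*Step 2: Fitting the few.* Fix a small $\eta$, and let $\rho_*\ge\eta^{-N}$ be a constant specified in Step 3. Choose $t_2>t_1$ so that the averaged system has $\rho\ge2\rho_*$ at time $t_2$. By Lemmas 2.6 and 2.7, it then also has $\zeta\le1/30$ and $Q\succeq\Phi(\eta)I$.

Now let $D\to\infty$. A private column has speed at most $\|a\|/D$, so it moves by $O(1/D)$ on $[0,t_2]$. The private columns enter $(\dot H,\dot a)$ only through an average over $i$ of a smooth function of $(H,a,W_i)$. For bounded $(H,a)$, this function and its first derivatives are $O(1+\|W_i\|^2)$. By (9) and the uniform law of large numbers, the average converges in probability to its Gaussian expectation, uniformly over bounded $(H,a)$ and $t\le t_2$.

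By Grönwall's inequality, the true solution converges in probability to the averaged one on $[0,t_2]$. So for large $D$, except with probability $\varepsilon/2$, (9) holds and the true system satisfies
$$\rho\ge\rho_*,\qquad \zeta\le1/20,\qquad Q\succeq(\Phi(\eta)-1)I\qquad\text{at time }t_2.$$

*Step 3: The change is permanent.* Consider any state of the true system with $\zeta\le1/10$. By (5),
$$\delta_b|a\cdot W_i|\le2\delta_b^2\|a\|^2+\|W_i\|^2/8\le\eta^b\rho/4+\|W_i\|^2/8.$$
Insert this into (3), and use $q(x)\le e^{-x}$, $\mu_b\ge\eta^b\rho/2$, (9) and $\delta_N=0$. This gives $\|Gr\|=O(e^{-\eta^{N-1}\rho/4})$. On the other hand, $G\ge G_N\ge\frac12\eta^{N+1}e^{-2\eta^N\rho}$. For $\eta\le1/16$ we obtain
$$\|r\|\le C_\eta\,e^{-\eta^{N-1}\rho/8},$$
where $C_\eta$ does not depend on $D$, $\rho_*$ or $t_2$. Choose $\rho_*\ge36$ so large that this bound and (5) imply $\|r\|\le1/\rho\le\theta\|a\|$ whenever $\rho\ge\rho_*$.

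Apply Lemma 2.5 from time $t_2$. As long as $\zeta\le1/10$, it shows that $\rho$ increases and that $\zeta\le\frac1{40}+\frac1{20}<\frac1{10}$. By continuity, this regime lasts forever.

By (2), $Q'=-(ra^\top+ar^\top)$, so $\|Q'\|\le3\rho^{-1/2}$. Since $\rho'\ge\rho$, the total change of $Q$ after $t_2$ is at most $6\rho_*^{-1/2}\le1$. With (6) and (8), we conclude that for all $t\ge t_2$,
$$W_AW_A^\top\succeq Q-W_SW_S^\top\succeq(\Phi(\eta)-2-mB^2)I.\tag{11}$$
The lower bound on $G$ forces $\rho\to\infty$. The same margin estimates give $L=O(e^{-\eta^N\rho/4})\to0$.

*Step 4: No decoder succeeds.* Tell the decoder the label and whether the sample belongs to the majority. This can only lower its loss. By (11), $W_A$ has full row rank. On the majority we can therefore write
$$Y\,WX=W_0+\nu_AW_A(\xi_A+\psi),\qquad \psi=(\nu_S/\nu_A)\,W_A^+W_S\,\xi_S.$$
By (11) and (6), $\|\psi\|_1\le\gamma$ for a number $\gamma$ that tends to $0$ with $\eta$, uniformly in $\xi_S$ and $t\ge t_2$.

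Shifting the uniform distribution on $[-1,1]^A$ by $\psi$ changes it by at most $\gamma/2$ in total variation. Hence the joint law of $(\xi_S,Y\,WX)$ is within $\gamma/2$ of a law under which the two are independent.

We may assume that the estimate of each attribute in $S$ lies in $[-\nu_S,\nu_S]$. Its squared error is then at most $4\nu_S^2$, and under independence its mean squared error is at least $\nu_S^2/3$. Thus
$$R_{\rm any}^{(t)}\ge(1-N\eta)(m-1)\,\nu_S^2\big(\tfrac13-2\gamma\big).$$
By (10) and the choice of $\nu_A$, this is at least $(1-\varepsilon)V$ for small $\eta$. ∎

Next, we bound how fast the layer can change. The bound does not depend on the width, the dimension or the number of samples, and it does not require separability.

**Theorem 2.10.** Let $W^{(0)}$ be as in Lemma 2.8. For any data with $\|Z\|\le\beta$, where $\beta\ge1$, and any $T\ge2$,
$$\max_{t\le T}K^{(t)}\le\int_0^T\|c\|\|g\|\,dt=O(\log(\beta T)).$$
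Suppose reconstruction is measured on any inputs whose covariance $\Sigma$ has condition number $\chi$. Then the total variation of $R_{\rm lin}$ on $[0,T]$ is $O(\|\Sigma\|\sqrt\chi\,\log(\beta T))$.

*Proof.* Put $\lambda=\|c\|\|g\|$. By (7), $\|\dot P\|_*\le2\lambda$. A difference of orthogonal projectors has operator norm at most one, so its squared Frobenius norm is at most its nuclear norm. This proves the first inequality.

Put $\omega=\|w\|\|g\|$. Lemma 2.8 and (1) give $\lambda\le4\omega$ and $\lambda\omega\le-4\dot L$. The times with $\omega\le1/T$ contribute at most $4$ to $\int\lambda$. At all other times,
$$\lambda\le\frac{-8\dot L}{\omega+1/T}.\tag{12}$$

Let $L_j$ be the minimum of $L$ on the ball of radius $r_j=2^j/(\beta T)$, and put $\Delta_j=L_j-L_{j+1}$. This minimum is a convex function of the radius, so $\Delta_{j+1}\le2\Delta_j$. Since $L$ is $\beta$-Lipschitz, both $L(0)-L_0$ and $\Delta_0$ are at most $1/T$. In particular, the times with $L\ge L_0$ contribute at most $8$ to the integral of (12).

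While $L_{j+1}\le L<L_j$, we have $\|w\|>r_j$. Convexity then gives
$$L-L_{j+2}\le\|g\|(\|w\|+4r_j)\le5\omega.$$
As $L$ is nonincreasing in time, these times contribute at most
$$\int_{L_{j+1}}^{L_j}\frac{40\,dL}{L-L_{j+2}+5/T}=40\log\frac{\Delta_j+\Delta_{j+1}+5/T}{\Delta_{j+1}+5/T}\le40\log3+40\log\frac{\Delta_j+5/T}{\Delta_{j+1}+5/T}.$$
The last terms telescope to at most $40\log(6/5)$. By (1) and Cauchy–Schwarz, $\|a\|^2\le T\log2$, so $\|w\|\le T+2$. Hence only $O(\log(\beta T))$ indices $j$ occur, which proves the bound on $\int\lambda$.

Finally, $R_{\rm lin}=\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma\tilde P)$, where $\tilde P$ projects onto the row space of $W\Sigma^{1/2}$. Formula (7) holds for $\tilde P$ with $\tilde g=\Sigma^{1/2}g$ and $\tilde c=(W\Sigma^{1/2})^+a$. The vector $\tilde c$ is the shortest solution of $W\Sigma^{1/2}x=a$, so $\|\tilde c\|\le\|\Sigma^{-1/2}c\|$. Therefore $|\dot R_{\rm lin}|\le2\|\Sigma\|\sqrt\chi\,\lambda$. ∎

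**Theorem 2.11.** There is an absolute constant $C$ such that the following holds. Let $d=25m$, $s^2=1/d$ and $1\le k\le(m-4)/8$. There is a separable dataset in the unit ball, with $3k+1$ samples per class, for which the following holds with probability at least $1-4e^{-m/32}$. The matrix $W^{(0)}$ is as in Lemma 2.8, and
$$K^{(t)}\ge k/C-C\quad\text{for some }t\le C^k.$$

Together, the two theorems show that for data in the unit ball and large $m$ and $T$, the worst-case number of directions replaced by time $T$ is $\Theta(\min\{m,\log T\})$.

*Proof.* Use staged data with $N=3k+1$, no majority and no private attributes, so that $H=W$ and $r=0$. For $0\le i<k$, put
$$v_{3i+1}=e_0,\qquad v_{3i+2}=e_0+\theta e_{2i+1},\qquad v_{3i+3}=e_0+\theta e_{2i+2},$$
and put $v_N=e_0$. These directions trace $k$ triangles.

For $n_1\ge n_2$, the singular values of an $n_1\times n_2$ standard Gaussian matrix lie within $\sqrt{n_2}+x$ of $\sqrt{n_1}$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001). Take $x=\sqrt m/4$. With the stated probability, $W^{(0)}$ is as in Lemma 2.8, and its block of columns $0,\dots,2k$ has singular values in $[1/20,2/5]$. So Assumption 2.4 holds with $B=20$. All implied constants below are absolute.

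*The classifier follows the triangles.* Let $u=w/\|w\|$ and $\tau\ge\tau_1-\Lambda/4$, so that $1/\|a\|=O(\eta^{1/8})$. Since $c\cdot w=\|a\|^2$, Lemma 2.8 gives $\|c-u\|\le2/\|a\|$.

The map $W^\top$ sends $a$ to $w$, and by (1) it has norm at most $2$ on $a^\perp$. Hence $\|(I-uu^\top)W^\top\|\le2$. From $w'=\|a\|^2v+W^\top Wv$ and $\|W\|=O(\|a\|)$ we get
$$u'=v-(u\cdot v)u+O(\eta^{1/8}).\tag{13}$$
By (5), $u\cdot z\ge1/5$ for all $\|z-e_0\|\le\theta$. So for every fixed subspace $\mathcal E$,
$$\operatorname{dist}(u,\mathcal E)'\le-\tfrac15\operatorname{dist}(u,\mathcal E)+\operatorname{dist}(v,\mathcal E)+O(\eta^{1/8}).$$
Taking $\mathcal E=\operatorname{span}(v_b)$ and using Lemma 2.6(a) gives $u(\tau_b)=v_b/\|v_b\|+O(\eta^{1/20})$. Now take $\mathcal E=\operatorname{span}(v_b,v_{b+1})$. Lemma 2.6(b) and (13) show that $u$ and $u'$ stay within $O(\eta^{1/20})$ of this plane on $[\tau_b,\tau_{b+1}]$.

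*Each triangle leaves a rotation behind.* By (7), $P'=[M,P]$ with the skew-symmetric matrix $M=vc^\top-cv^\top$. Thus $P$ is conjugated by the orthogonal flow that $M$ generates.

Let $\varphi$ be the polar angle of the projection of $u$ onto the plane above, and let $\Theta_b$ generate the rotations of that plane. On $[\tau_b,\tau_{b+1}]$,
$$M=u'u^\top-uu'^\top+O(\eta^{1/8})=\varphi'\Theta_b+O(\eta^{1/20}).$$
All these matrices have bounded rank, so the errors also hold in nuclear norm. Since $u\cdot v_b>0$, the angle $\varphi$ does not wind. By Duhamel's formula, the flow over this interval is within $O(\eta^{1/20}\Lambda)$, in nuclear norm, of the plane rotation taking $v_b/\|v_b\|$ to $v_{b+1}/\|v_{b+1}\|$.

The product of the three rotations of triangle $i$ is parallel transport around a spherical triangle. By the Gauss–Bonnet theorem, it rotates the plane $(e_{2i+1},e_{2i+2})$ by the area $\alpha\in(0,1)$ of the triangle and fixes the orthogonal complement. The angle $\alpha$ depends only on $\theta$.

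Let $\Gamma$ be the product over all $k$ triangles. Errors in products of orthogonal matrices add, and $P$ moves by $O(\Lambda)$ in nuclear norm before $\tau_1$. Hence
$$\|P(\tau_N)-\Gamma P^{(0)}\Gamma^\top\|_F^2\le\|P(\tau_N)-\Gamma P^{(0)}\Gamma^\top\|_*=O(k\eta^{1/20}\Lambda+\Lambda).\tag{14}$$

*The rotation moves the row space.* Let $\Pi$ project onto attributes $1,\dots,2k$, and put $F=\Pi P^{(0)}\Pi$. By the singular value bounds, the $2k$ eigenvalues of $F$ on these attributes lie in $[1/1600,16/25]$. Keeping only an off-diagonal block,
$$\|\Gamma P^{(0)}\Gamma^\top-P^{(0)}\|_F^2\ge\|(\Gamma-I)\Pi P^{(0)}(I-\Pi)\|_F^2=4\sin^2(\alpha/2)\operatorname{tr}(F-F^2)=\Omega(k).$$
Let $\eta$ be a small enough absolute constant. Then (14) gives $K\ge k/C-C$ at $\tau_N$.

Up to $\tau_N=O(k)$, the margin of group $N$ is $O(\eta^N\rho)=O(1)$. So $G\ge G_N=\Omega(\eta^N/N)$, and the elapsed time is at most $C^k$. ∎

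### 2.3 Discussion

Theorem 2.9 realizes the mechanism Schneider proposed, the amplification of weak noisy attributes, in all hidden directions at once. It is consistent with the rank-one identity (1), because the private columns lose exactly what $Q$ gains. The spectrum of $W$ therefore does not reveal the erasure.

The reconstruction bound in Theorem 2.10 is tight for bounded $\chi$ if the inputs to be reconstructed may depend on $W^{(0)}$, as they do for a pretrained layer. Take $\Sigma=I+P^{(0)}$. Each principal angle $\vartheta$ then adds $\sin^2\vartheta/(1+\cos^2\vartheta)$ to $R_{\rm lin}$, so the loss rises by at least $K^{(t)}/2$. We do not know whether such a rise is possible for well-conditioned inputs that are independent of the initialization. The data of Theorem 2.9 are independent of it, but very ill-conditioned.

Our results concern the worst case. The dimension and the times in Theorem 2.9 are very large, and the scale of the data is matched to $s$. We make no claim about natural datasets. We also analyze gradient flow from a zero output layer, whereas Schneider uses a fixed step size. The reconstruction bounds at $t_1$ and $t_2$ rest on open conditions on the weights over a bounded time interval. They therefore carry over to sufficiently small steps and sufficiently large training samples, with reconstruction measured on test data. Permanence is proved only for the flow.

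## 3 Related Work

The closest works are Schneider (2022) and its sequel, Schneider and Prabhushankar (2024). We take from them the reconstruction measure and the picture of a majority followed by a few. The sequel derives a fall and rise of the reconstruction loss for the softmax outputs of a single layer. Both treat hidden layers only experimentally. Saxe et al. (2018) observe that information about task-irrelevant inputs can fall in a linear network during fitting. To our knowledge, no earlier result shows complete erasure in a linear hidden layer of arbitrary width under unregularized gradient flow.

Ji and Telgarsky (2019) prove that the normalized layers of a linear classifier approach rank one. This does not imply any loss for a refitted decoder, since $W$ keeps full rank. Yaras et al. (2023) confine training to a subspace of dimension twice the number of outputs, assuming square loss, whitened inputs and orthogonal initialization. Xu et al. (2026) give an approximate version for smooth activations. Theorems 2.10 and 2.11 show that for general data and logistic loss, the number of directions replaced by a single-output network is logarithmic in time rather than constant. Kumar et al. (2022) show that fine-tuning distorts pretrained linear features, measured by out-of-distribution error.

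Several of our tools are classical. The conservation law (1) appears in Du et al. (2018), among others. That input noise acts as a quadratic penalty goes back to Bishop (1995), and Kunin et al. (2021) study how weight decay breaks conservation laws. The cycle argument in Lemma 2.7 adapts persistent excitation from adaptive control (Morgan and Narendra, 1977). Bounding path length by loss decrease follows the method of Łojasiewicz. Gupta et al. (2021) use geometrically separated scales to construct long gradient paths.

## 4 Conclusions

A linear hidden layer trained on one binary label can lose essentially everything it preserved about the variation within the majority, through the fitting of an arbitrarily small minority. Its row space changes slowly, by $\Theta(\min\{m,\log T\})$ directions in the worst case. A guarantee that a hidden layer keeps its input reconstructible therefore needs assumptions on the data or the training time, even for linear networks.
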